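# Exact but Uncertifiable: Incoherent ReLU Networks Have No Short Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks written from a specification can be proved correct on every input, often in seconds. We ask whether the same holds for a trained network that is correct on every input. We show that it need not, and identify a geometric obstruction.

Suppose the first-layer rows of a ReLU network are nearly orthogonal to each other and to the input axes, and its biases are bounded. With one hidden layer, and for every choice of readout, no short certificate proves even that the network copies one input bit. At polynomial width and polynomially small overlaps, a certificate needs degree $n^{\Omega(1)}$ or $2^{n^{\Omega(1)}}$ cases. Our proof system contains branch-and-bound over linear, semidefinite and sum-of-squares relaxations. The bound uses no complexity assumption and no randomness in the weights, and it extends to deep networks with narrow upper layers.

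The hypothesis survives any training that keeps the first layer near a standard initialisation. It can also survive feature learning. Plain SGD learns majority exactly at every small initial scale $\beta$. The trained network has a two-case certificate if $\beta\le c/n$, and no short certificate if $\beta\ge n^{-1+\varepsilon}$.

## 1 Introduction

Bhattacharjee et al. (2026) certify networks whose weights a language model wrote, and compare them with networks trained by gradient descent. Their two limits of learning explain why training may fail to find the function. But training sometimes succeeds: their Sudoku baseline passes every test. They attribute the low cost of their certificates partly to structure supplied by the writer. This leaves two questions. If training finds an exact network, does that network have a short proof of exactness? And which structure matters?

We give a condition on the weights that rules out short proofs in a strong proof system, and show that training produces it.

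- **Low-degree proofs cannot tell a sharp gate from a noisy one.** Add a little independent noise to the on/off decision of each first-layer unit. The resulting runs violate the ReLU constraints. If the rows are nearly orthogonal, no low-degree argument detects this (Theorem 1).
- **A lower bound for every incoherent network.** The noise levels can be chosen to make the output wrong. So no short certificate exists, however the weights were obtained (Theorem 2). With one hidden layer the readout is arbitrary.
- **A third limit of learning.** The bound holds for all networks near a standard initialisation at once (Corollary 1). For SGD on majority, with both layers trained, we locate the initial scale at which an exact network stops being certifiable (Theorem 3).

## 2 Related work and what is new

**Hardness of verification.** Verification is hard in the worst case (Katz et al., 2017), already with one hidden layer (Froese et al., 2024). It stays hard after the weights of an adversarial instance are perturbed (Soltanalian, 2026). These results construct special networks.

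Closer to training, Goldwasser et al. (2022) plant undetectable backdoors in random-feature models, which obstructs efficient robustness certification. Bogdanov et al. (2026) plant backdoors in a class of deep networks. Diakonikolas et al. (2023) show that the correlation of a ReLU with labelled Gaussian points is hard to detect. These results need a hardness assumption and a prescribed random distribution. They limit algorithms, and leave open whether a short proof exists.

**Limits of relaxations.** Salman et al. (2019) measure the barrier faced by single-unit convex relaxations. Mirman et al. (2022) prove limits of interval analysis. Stronger verifiers use multi-unit constraints (Singh et al., 2019), semidefinite programs (Raghunathan et al., 2018) or branching (Wang et al., 2021). Our bound covers such methods in combination. Gross et al. (2024) find empirically that unstructured errors obstruct compact proofs about trained transformers. Back de Luca and Fountoulakis (2026) bound certificates made of labelled examples, whereas ours may read the weights.

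**Sum-of-squares lower bounds.** High-degree bounds are known for sparse random constraints (Grigoriev, 2001; Kothari et al., 2017). For dense Gaussian systems, the proofs use pseudo-calibration and random matrix estimates (Ghosh et al., 2020; Diakonikolas et al., 2024). We use an actual probability distribution, which satisfies the equations exactly and violates the inequalities slightly. Near-orthogonality plays the role that small intersections play in Alekhnovich et al. (2004).

Two ingredients are borrowed. The mean of a noisy gate's output is the GELU of Hendrycks and Gimpel (2016). The inability of a low-degree density to concentrate at an endpoint is classical, and governs measure-based optimisation hierarchies (de Klerk and Laurent, 2020).

| | networks | assumption | conclusion |
|---|---|---|---|
| Katz et al.; Soltanalian | built by a reduction | worst-case hardness | no fast complete verifier |
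| Goldwasser et al. | random features, trained readout | average-case hardness | no fast complete verifier |
| Salman et al. | trained or random | none (experiments) | gap for single-unit relaxations |
| **This paper** | all with incoherent rows, as in Theorem 2 | none | no small certificate of low degree |

To our knowledge, this is the first polynomial-degree sum-of-squares lower bound for certifying a network that SGD provably produces.

## 3 Networks, certificates and coherence

**Gates.** A specification is a label $y(x)\in\{\pm1\}$ on a domain of two-valued input vectors. A layered ReLU network $f$ is *exact* if $y(x)f(x)>0$ on the whole domain.

Give each hidden unit $u$ a formal gate $s_u\in\{\pm1\}$, and replace $\mathrm{relu}(z_u)$ by $\frac{1+s_u}{2}z_u$. Every pre-activation $z_u$, and the output $F$, is then a polynomial in $(x,s)$. A real run satisfies the *gate constraints* $s_uz_u\ge0$ and has $F=f$. Call a pair $(x,s)$ *bad* if $y(x)F(x,s)\le0$. To prove exactness is to show that every bad pair violates a gate constraint.

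**Certificates.** A *cell* is a set of pairs obtained by fixing the label, some inputs and some gates. A *degree-$d$ refutation* of a cell is a family of polynomials $q_I(x,s)$ of degree at most $d$, indexed by sets $I$ of at most $d$ units. At every bad pair in the cell it must satisfy

$$q_I\ge0\ \text{ for all } I,\qquad \sum_I q_I\prod_{u\in I}s_uz_u<0. \tag{1}$$

A *certificate* is a list of refuted cells that covers all pairs. Its *size* is the number of cells. A certificate implies exactness. Enumeration gives every exact network a certificate of degree 1, with one cell per input.

We do not charge for checking (1) or the covering, so the system is strong.

- It contains sum-of-squares proofs from the constraints $h\ge0$, $h\ge z$, $h(h-z)=0$, including products with the domain constraints and the negated goal. Indeed $h=\frac{1+s}2\,sz$ and $h-z=\frac{1-s}2\,sz$. Substitution multiplies the degree by at most the number of layers. Linear and semidefinite relaxations are low-degree cases.
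- Input splits and ReLU splits create cells. Cells may overlap and propositional reasoning is free, so clause learning over inputs and gates is allowed.

**Switches.** A *switch* is a map from a cube $\{\pm1\}^n$ into the domain such that each input depends on at most one bit, and the label equals the first bit. Many specifications have large switches.

- For a routing rule, the first bit is an address bit that changes the decision. The other bits are address bits the rule ignores.
- For majority, the first bit casts the deciding vote. Each other bit sets a pair of opposite votes.
- For the Luhn checksum, the first bit chooses a right or a wrong check digit. Each other bit chooses between two digit pairs with equal contribution.

Restricting a certificate to a switch does not increase its degree or size. So for lower bounds we take the domain to be $\{\pm1\}^n$ and the label to be $x_1$.

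**Coherence.** Write the first layer as $z_j=w_j\cdot x+b_j$, $j\le m$. Scale each row to $\|w_j\|_2=1$, moving the factor into the next layer. The layer has *coherence at most $\gamma$* if

$$|w_i\cdot w_j|\le\gamma\quad(i\ne j),\qquad \|w_j\|_\infty\le\gamma .$$

Put $N=n+m$ and $B=\max(1,\max_j|b_j|)$. In Theorems 1 and 2 the coherence is at most $\gamma$, and $d,D$ are positive integers with

$$D\ge C_0\,d\,(d\log N+B^2),\qquad \gamma\le D^{-18}. \tag{2}$$

Here $C_0$ is a large absolute constant. Polynomially many Gaussian or uniform rows have coherence $O(\sqrt{\log n/n})$, which permits $d=n^{\Omega(1)}$.

## 4 Theory: noisy gates, and a third limit of learning

All proofs are in Appendix A.

### 4.1 T1: low degree cannot see gate noise

Choose *temperatures* $\tau_j\in[D^{-7},D^{-3}]$. In the *noisy run*, $x$ is uniform, the $g_j$ are independent standard Gaussians, and

$$s_j=\mathrm{sign}(z_j+\tau_jg_j).$$

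**Theorem 1 (Noisy gates).** *Assume (2). Let $q$ be a polynomial of degree at most $5d$ in the inputs and first-layer gates, not identically zero on $\{\pm1\}^N$. Suppose $\Pr(q<0)\le e^{-D}$ in the noisy run. Then for every set $I$ of at most $d$ first-layer units,*

$$\mathbb E\Big[q\prod_{i\in I}s_iz_i\Big]>0 .$$

Gate $i$ errs only when $z_i$ is near zero. To expose the error, $q$ would have to concentrate on that thin slab. Each monomial of $q$ reads only a few other gates, and those look in directions almost orthogonal to $w_i$. So the law of the noisy pre-activation, weighted by $q$, stays too smooth to concentrate there.

### 4.2 T2: incoherent networks have no short certificate

Let $J=\{j:|b_j|\le1\}$. Call the second weight matrix *spread* if every vector $\alpha$ in its row space satisfies

$$\|\alpha\|_2^2\le\gamma\|\alpha\|_1^2,\qquad \sum_{j\in J}|\alpha_j|\ge\|\alpha\|_1/D .$$

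Let $K=\prod_\ell(k_\ell+1)$, where $k_\ell$ runs over the widths of all layers above the first, including the output.

**Theorem 2 (No short certificate).** *Assume (2) and one of the following.*

*(a) There is one hidden layer, its coherence is at most $\gamma/50$, and all $|b_j|\le1$. The readout and output bias are arbitrary.*

*(b) The second weight matrix is spread and $K\le D$. All other weights and biases above the first layer are arbitrary.*

*Then every degree-$d$ certificate for the label $x_1$ has more than $2^d$ cells.*

Exact networks of this kind exist. Take $m=Cn^2$ uniform rows in $\{\pm1\}^n$, and let $f(x)=\sum_jw_{j1}\,\mathrm{relu}(w_j\cdot x)$. Each term has mean $x_1/2$ and sub-Gaussian norm $O(\sqrt n)$. For large $C$, a union bound over $x$ shows that $f$ is exact with high probability.

All weights in this example are $\pm1$. So it meets the float-safety condition of Bhattacharjee et al. with an $O(\log n)$-bit significand. Rounding plays no part in its hardness.

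### 4.3 T3: training produces such networks

Coherence is stable under small changes of the rows. This gives a statement that needs no model of the optimiser.

**Corollary 1 (Any training near initialisation).** *Fix $\varepsilon\in(0,\frac12]$. Let a specification on $\{\pm1\}^n$ have a switch that holds $O(1)$ inputs constant, with each bit controlling one or two inputs. Let $n\le m\le\mathrm{poly}(n)$. Initialise each layer with i.i.d. centred Gaussian or uniform weights, and with biases that are zero or have the same law.*

*With probability $1-o(1)$, the following holds for all networks at once. Suppose each first-layer row and bias has moved by at most $n^{-\varepsilon}$ times the initial row length. If there is more than one hidden layer, suppose also that $K\le n^{\varepsilon/20}$ and that the second matrix has moved by at most a small constant fraction of its initial operator norm. Then every certificate of degree $d=\lfloor n^{\varepsilon/40}\rfloor$ has more than $2^d$ cells.*

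The obstruction also appears far from initialisation. Let $n$ be odd, let $y$ be majority, and take

$$f(x)=\frac1m\sum_{j=1}^m a_j\,\mathrm{relu}(w_j\cdot x).$$

Initially the $a_j$ are uniform signs and $w_j\sim N(0,\beta^2I)$, all independent, with $0<\beta\le n^{-1/2}$. The upper end is the usual mean-field scale. Each step draws one uniform $x$ and takes a square-loss gradient step on both layers, with $\mathrm{relu}'(0)=\frac12$:

$$(a_j,w_j)\leftarrow(a_j,w_j)+\eta\,(y(x)-f(x))\,\big(\mathrm{relu}(w_j\cdot x),\ a_j\,\mathrm{relu}'(w_j\cdot x)\,x\big).$$

**Theorem 3 (A certification threshold for SGD).** *Fix $H\ge1$. There is a constant $C_H$ with the following property. Let $m$ and $1/\eta$ be polynomial in $n$ and at least $n^{C_H}$. Run $T$ steps, where $1\le\eta T\le H\log n$. With probability $1-o(1)$:*

*(a) The trained network is exact on all $2^n$ inputs.*

*(b) If $\beta\le c/n$, for a small absolute constant $c$, it has a certificate of degree 1 with two cells. This certificate can be checked by computing one spectral norm.*

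*(c) If $\beta\ge n^{-1+\varepsilon}$ for a fixed $\varepsilon\in(0,\frac12]$, every certificate of degree $d=\lfloor n^{\varepsilon/40}\rfloor$ has more than $2^d$ cells.*

At $\beta=n^{-3/4}$, every trained row lies within angle $O(n^{-1/4})$ of $\pm(1,\dots,1)$. The network has found the right feature and makes no errors. The small remainder of its initialisation is enough to rule out a short certificate.

**What we do not prove.** We do not treat deep networks whose upper layers are all wide. Our proof system does not include integer rounding cuts, new auxiliary variables or dynamic programming over partial sums. Theorem 3 concerns one specification and a training time of order at most $\log n$.

## 5 Discussion and limitations

**Why written networks escape.** The written checksum network of Bhattacharjee et al. repeats a single row, and their Sudoku units each read nine inputs. Both are highly coherent. Theorem 2(a) shows that some such structure is necessary in our proof system. On every large switch, a shallow network with a short certificate must have a zero row, a large bias, a large entry or two correlated rows. This condition can be tested from the weights.

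**Limitations.** (i) The exponents are small and not optimised, so the bounds are asymptotic. They say nothing about a particular small network. (ii) The results concern the given weights. Pruning or distillation may yield a different network that is certifiable. In Theorem 3, projecting the rows onto the all-ones direction does so. (iii) High coherence does not guarantee a short certificate.

## Appendix A: Proofs

The constants $c$, $C$ and those in $O(\cdot)$ do not depend on $C_0$. We write $\Phi$ for the Gaussian distribution function. Besides standard tail bounds, we use three published results.

- **Berry–Esseen.** For uniform $x$, the distribution function of $w_j\cdot x$ is within $\sum_k|w_{jk}|^3\le\gamma$ of $\Phi$.
- **Talagrand (1995).** If $\psi$ is convex and $L$-Lipschitz on $\mathbb R^n$, then for uniform $x\in\{\pm1\}^n$ we have $\Pr(|\psi-\mathbb E\psi|\ge t)\le Ce^{-ct^2/L^2}$.
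- **Ball (1991).** Given a centrally symmetric convex body $Z$ and $k$ hyperplanes, $Z$ contains a translate of $Z/(k+1)$ whose interior meets none of them.

### A.1 Three lemmas

A unit vector has an entry of size at least $n^{-1/2}$, so (2) gives $D\le N$. For large $C_0$, every factor $N^{O(d^2)}e^{O(dB^2)}$ below is at most $e^{D/20}$.

Polynomials are taken multilinear, and $\|q\|$ is the sum of the absolute coefficients. Write $x^T=\prod_{k\in T}x_k$, and similarly $s^S$. Put $\tau_0=D^{-7}$ and $\zeta_j=z_j+\tau_jg_j$. Norms of vectors are Euclidean unless marked. For $r\le6d$ we use $\int_{\mathbb R^r}e^{-\|\lambda\|}d\lambda\le(2\sqrt r)^r=N^{O(d)}$.

**Lemma 1 (Fourier decay).** *Let $S$ be a set of $r\le6d$ first-layer units and $T$ a set of at most $5d$ inputs. Let the $x_k$ be independent signs with means $|\mu_k|\le\frac12$. Then for all $\lambda\in\mathbb R^S$,*

$$\big|\mathbb E[x^Te^{\mathrm i\lambda\cdot z_S}]\big|\,e^{-\tau_0^2\|\lambda\|^2/4}\le e^{-\|\lambda\|\min(\|\lambda\|,D)/8}.$$

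*Proof.* If $\|\lambda\|>D^{17}$, the second factor suffices. Otherwise put $\xi=\sum_{j\in S}\lambda_jw_j$. Then $\|\xi\|_\infty\le\gamma\sqrt r\|\lambda\|\le1$. The Gram matrix of the rows in $S$ has eigenvalues in $[1-r\gamma,1+r\gamma]$. Hence

$$\sum_{k\notin T}\xi_k^2\ge(1-r\gamma-5dr\gamma^2)\|\lambda\|^2\ge\tfrac12\|\lambda\|^2 .$$

Also $|\mathbb Ee^{\mathrm i\xi_kx_k}|^2=1-(1-\mu_k^2)\sin^2\xi_k\le e^{-\xi_k^2/2}$. Multiplying over $k\notin T$ bounds the expectation by $e^{-\|\lambda\|^2/8}$. ∎

**Lemma 2 (No polynomial nearly vanishes).** *If $\deg q\le5d$ and $\|q\|=1$, then $\mathbb Eq^2\ge e^{-D/20}$ in the noisy run.*

*Proof.* *Step 1: a dominant monomial.* Write $q=\sum c_{S,T}s^Sx^T$ and put $R=3N$. Choose $(S,T)$ to maximise $|c_{S,T}|R^{|T|+(5d+2)|S|}$, and let $c_*=|c_{S,T}|$. Then $c_*\ge N^{-O(d^2)}$.

Let $\partial q$ be the derivative of $q$ in all the gates of $S$, and put $q_S(x)=\sum_{T'}c_{S,T'}x^{T'}$. By maximality, at every point,

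$$|\partial q-q_S|\le c_*R^{5d}(1+1/R)^n\sum_{k\ge1}\big(NR^{-5d-2}\big)^k\le c_*/4 .$$

Averaging $x^Tq_S(x)$ over the bits in $T$ gives $\sum_{T'\supseteq T}c_{S,T'}x^{T'\setminus T}$. This has modulus at least $c_*(1-\sum_{k\ge1}3^{-k})=c_*/2$. So for each $x$ there is an $x'$, differing from it only in $T$, with $|\partial q(x',s)|\ge c_*/4$ for all $s$.

*Step 2: reduction to a small-ball bound.* Given the input, the gates are independent. Expanding in the centred gates of $S$ gives

$$\mathbb E[q^2\mid x']\ge\frac{c_*^2}{16}\prod_{j\in S}\mathrm{Var}(s_j\mid x').$$

With $t=|z_j|/\tau_j$, the variance is $1-\Pr(|g|\le t)^2\ge e^{-t^2}$. This holds because the square $[-t,t]^2$ lies in the disc of radius $\sqrt2\,t$. So the product is at least $V(x')$, where $V=\exp(-\|z_S\|^2/\tau_0^2)$.

Each $z_j$ changes by at most $10d\gamma$ between $x$ and $x'$, so $V(x')\ge V(x)^2/e$. The map $x\mapsto x'$ is at most $2^{5d}$-to-one. Therefore $\mathbb Eq^2\ge N^{-O(d^2)}\,\mathbb EV^2$. If $S$ is empty we are done.

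*Step 3: centring.* Let $r=|S|$, let $W_S$ hold the rows in $S$, and put $\mu=-W_S^\top(W_SW_S^\top)^{-1}b_S$. Then $\|\mu\|^2\le2rB^2$ and $\|\mu\|_\infty\le2\gamma rB\le\frac12$. Under the product law with means $\mu$, the vector $z_S$ is centred.

The likelihood ratio of this law to the uniform one has second moment $\prod_k(1+\mu_k^2)\le e^{2rB^2}$. By Cauchy–Schwarz, $\mathbb EV^2\ge e^{-2rB^2}(\mathbb E_\mu V)^2$.

*Step 4: Fourier inversion.* We have

$$\mathbb E_\mu V=\Big(\frac{\tau_0}{2\sqrt\pi}\Big)^r\int\mathbb E_\mu\big[e^{\mathrm i\lambda\cdot z_S}\big]\,e^{-\tau_0^2\|\lambda\|^2/4}\,d\lambda .$$

For $\|\lambda\|\le D$, with $\xi$ as in Lemma 1, the expectation equals

$$\exp\Big(-\tfrac12\sum_k(1-\mu_k^2)\xi_k^2+O\Big(\sum_k|\xi_k|^3\Big)\Big).$$

Here $\|\xi\|^2\le2\|\lambda\|^2$ and $\sum_k|\xi_k|^3\le2\gamma\sqrt rD^3\le D^{-13}$. So the integrand has real part at least $\frac12e^{-\|\lambda\|^2}$, and this ball contributes at least $\frac14$.

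By Lemma 1, the rest contributes at most $e^{-D^2/16}N^{O(d)}\le\frac18$ in modulus. Hence $\mathbb E_\mu V\ge(\tau_0/4)^r/8\ge N^{-O(d)}$. Combining the steps proves the lemma. ∎

**Lemma 3 (Weighted laws are smooth).** *Fix a first-layer unit $i$, a set $I'$ of fewer than $d$ other such units, and $0\le\kappa\le1$. Let $q$ not involve $s_i$, with $\deg q\le5d$ and $\|q\|\le1$. Let $G$ be the density of the signed measure*

$$E\mapsto\mathbb E\Big[q\prod_{j\in I'}(|\zeta_j|+\kappa)\,\mathbf 1(\zeta_i\in E)\Big].$$

*Then some polynomial $p$ of degree less than $D$ satisfies $\int_{-1}^1|G-p|\le e^{-D}N^{O(d)}$.*

*Proof.* By linearity, take $q=s^{S_0}x^T$. Put $S=S_0\cup I'\cup\{i\}$, so $|S|\le6d$. Let $\rho$ be the density of $\zeta_S$ weighted by $x^T$. By Lemma 1, its Fourier transform is at most $e^{50-5\|\lambda\|}$ in modulus. Since $|\lambda_i|^D/D!\le4^{-D}e^{4\|\lambda\|}$, inversion gives

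$$\sup|\partial_i^D\rho|/D!\le4^{-D}N^{O(d)} .$$

So for fixed values $t_{-i}$ of the other coordinates, the Taylor polynomial of $\rho$ in $t_i$ of degree $D-1$ has error at most $4^{-D}N^{O(d)}$ on $[-1,1]$.

Now $G(t_i)=\int\rho(t)\,M(t_{-i})\,dt_{-i}$, where $M=\prod_{j\in S_0}\mathrm{sign}(t_j)\prod_{j\in I'}(|t_j|+\kappa)$. Define $p$ by integrating the Taylor polynomial against $M$ over the box $\|t_{-i}\|_\infty\le3N$. The volume of this box and the maximum of $|M|$ on it are $N^{O(d)}$, so the error from the box is as claimed.

Finally $|z_j|\le\sqrt n+B\le2N$, so leaving the box requires some $|g_j|\ge ND^3$. By Cauchy–Schwarz, the outside contributes at most $e^{-D}N^{O(d)}$ to the $L^1$ norm of $G$. ∎

### A.2 Proof of Theorem 1

Normalise $\|q\|=1$, so that $|q|\le1$. Let $\epsilon$ denote any quantity bounded by $e^{-D/2}N^{O(d)}$. Put

$$\kappa=2D^{-5/2},\qquad U_j=|\zeta_j|+\kappa,\qquad U=\prod_{j\in I}U_j,\qquad U_{-i}=U/U_i .$$

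Outside an event of probability $2e^{-D}$, we have $q\ge0$ and $|\tau_jg_j|\le\kappa$ for all $j\in I$. All the integrands below have $L^2$ norm $N^{O(d)}$, so that event changes their expectations by at most $\epsilon$.

Off that event, $s_jz_j=|\zeta_j|-s_j\tau_jg_j$ has modulus at most $U_j$ and is within $2\kappa$ of $U_j$. Telescoping the product gives

$$\mathbb E\Big[q\prod_{j\in I}s_jz_j\Big]\ge\mathbb E[|q|U]-2\kappa\sum_{i\in I}\mathbb E[|q|U_{-i}]-\epsilon . \tag{3}$$

We claim that for each $i\in I$,

$$\mathbb E[|q|U_{-i}]\le4D^2\,\mathbb E[|q|U]+\epsilon . \tag{4}$$

Apply Lemma 3 to $q$ with $s_i$ set to $+1$, and to $I'=I\setminus\{i\}$. On $(0,\infty)$, the function $G$ is the density of $\zeta_i$ weighted by $qU_{-i}$.

A polynomial $p$ of degree less than $D$ satisfies $\sup_{[0,1]}|p|\le D^2\int_0^1|p|$. To see this, expand $p$ in shifted Legendre polynomials, which are bounded by 1, and use $\sum_{k<D}(2k+1)=D^2$. With $\vartheta=1/(2D^2)$, Lemma 3 therefore gives $\int_0^\vartheta|G|\le\frac12\int_0^1|G|+\epsilon$. Hence

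$$\int_0^\infty|G|\le2\int_\vartheta^\infty|G|+\epsilon\le4D^2\int_0^\infty t\,|G(t)|\,dt+\epsilon .$$

The left side is at least $\mathbb E[|q|U_{-i}\mathbf 1(s_i=1)]-\epsilon$. The last integral is at most $\mathbb E[|q|U\mathbf 1(s_i=1)]$. Adding the same estimate for $s_i=-1$ proves (4).

By (2), $2\kappa d\cdot4D^2=16d/\sqrt D\le\frac12$. So (3) and (4) give

$$\mathbb E\Big[q\prod_{j\in I}s_jz_j\Big]\ge\tfrac12\mathbb E[|q|U]-\epsilon\ge\tfrac12\kappa^d\,\mathbb Eq^2-\epsilon .$$

By Lemma 2 the first term is at least $\frac12e^{-D/10}$, while $\epsilon\le e^{-D/3}$. ∎

### A.3 Proof of Theorem 2

We prove (b), then reduce (a) to it. Let $\tilde h_j=\frac{1+s_j}2z_j$ be the first-layer outputs in the noisy run.

*Step 1: concentration.* Suppose $\|\alpha\|_1=1$ and $\|\alpha\|_2^2\le\gamma$. We claim that for any temperatures,

$$\Pr\big(|\alpha\cdot\tilde h-\mathbb E\,\alpha\cdot\tilde h|\ge t\big)\le Ce^{-ct^2/\gamma}. \tag{5}$$

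Given $x$, the $\tilde h_j$ are independent and $|\tilde h_j-\mathrm{relu}(z_j)|\le\tau_j|g_j|$. So $\alpha\cdot\tilde h$ is sub-Gaussian about its conditional mean, with variance proxy $O(\gamma)$.

The conditional mean is $\sum_j\alpha_jz_j\Phi(z_j/\tau_j)$. The derivative of $z\Phi(z/\tau)$ is bounded and has bounded variation, uniformly in $\tau$. So this function is a difference of two convex $O(1)$-Lipschitz functions.

The conditional mean is therefore a difference of two convex functions of the form $\sum_j|\alpha_j|\psi_j(z_j)$. Each has gradient $\sum_j|\alpha_j|\psi_j'(z_j)w_j$. By coherence, its squared norm is $O(\|\alpha\|_2^2+\gamma\|\alpha\|_1^2)=O(\gamma)$. Talagrand's inequality gives (5).

*Step 2: temperatures steer the second layer.* We have $\mathbb E\tilde h_j=\mathbb E\,\mathrm{relu}(z_j)-\delta_j(\tau_j)$, where

$$\delta_j(\tau)=\mathbb E\big[|z_j|\,\Phi(-|z_j|/\tau)\big].$$

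This function is continuous and at most $\tau$. For $j\in J$ and $\tau=D^{-3}$, Berry–Esseen gives $\Pr(\tau\le z_j\le2\tau)\ge c\tau$. So $\delta_j(D^{-3})\ge cD^{-6}$, while $\delta_j(D^{-7})\le D^{-7}$. As $\tau_j$ varies, $\delta_j$ therefore covers an interval of length $2\nu$, where $\nu=cD^{-6}$ for a smaller constant $c$.

Let $A_j$ be the columns of the second weight matrix, and put

$$Z=\Big\{\sum_{j\in J}\chi_jA_j:\ |\chi_j|\le1\Big\}.$$

Fix the temperatures outside $J$. By choosing the others, we can place the mean of the second-layer pre-activation vector anywhere in some translate of $\nu Z$.

*Step 3: freezing the upper gates.* Apply Ball's theorem inside this translate, in its affine hull, to the zero sets of the non-constant second-layer pre-activations. We get a smaller copy on which each second-layer unit keeps one weak sign. On that copy the third-layer pre-activations are affine, so we can repeat, up to and including the output.

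We end with a body $p+(\nu/K)Z$ and a sign $\sigma_u$ for every upper unit and for the output, such that $\sigma_uz_u\ge0$ on the body. Choose temperatures that make the mean equal to $p$. Set each upper gate to the constant $\sigma_u$.

Each upper $z_u$ is now an affine function of $\tilde h$. Its coefficient vector $\alpha_u$ lies in the row space of the second matrix. Since $\sigma_uz_u\ge0$ on the whole body,

$$\sigma_u\,\mathbb Ez_u\ge\frac\nu K\sum_{j\in J}|\alpha_{uj}|\ge cD^{-8}\|\alpha_u\|_1 .$$

If $\alpha_u=0$, then $\sigma_uz_u\ge0$ always. Otherwise (5) bounds the probability of failure by $Ce^{-cD^2}$. There are at most $D$ upper units. So there is an event $\mathcal G$, of probability at least $1-e^{-D}$, on which all upper gate constraints hold and $\sigma_{\rm out}F\ge0$.

Put $y_0=-\sigma_{\rm out}$. On $\mathcal G$, every noisy run with $x_1=y_0$ is a bad pair.

*Step 4: no large cell can be refuted.* Restrict the certificate to $x_1=y_0$ and to the frozen upper gates. The cells that remain cover the cube of the variables $x_2,\dots,x_n,s_1,\dots,s_m$. Suppose one of them fixes at most $d$ of these variables.

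Let $\chi$ be its indicator, including the condition $x_1=y_0$. Then $\deg\chi\le d+1$ and $\|\chi\|=1$. Lemma 2 gives $\Pr(\chi=1)>e^{-D}$, so the cell meets $\mathcal G$.

Take the refutation of this cell and put

$$Q=\chi\sum_Iq_I\prod_{u\in I}s_uz_u .$$

With the upper gates frozen, each $s_uz_u$ has degree at most 2. So $\deg Q\le4d+1\le5d$. By (1), $-Q\ge0$ on $\mathcal G$, with strict inequality where $\chi=1$. Theorem 1 with the empty set gives $\mathbb EQ<0$.

On the other hand, in each term of $Q$, group $\chi$, $q_I$ and the upper gate constraints into one polynomial. It has degree at most $5d$ and is non-negative on $\mathcal G$. The remaining factors are first-layer gate constraints. By Theorem 1 each term has non-negative mean, so $\mathbb EQ\ge0$. This is a contradiction.

Every remaining cell thus fixes more than $d$ variables. More than $2^d$ such cells are needed to cover the cube. This proves (b).

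*Step 5: with one hidden layer, exactness forces a spread readout.* Under (a), $K=2$ and $J$ contains every unit. Let $\gamma'=\gamma/50$. Suppose a certificate exists, so that $f=a_0+\sum_ja_j\,\mathrm{relu}(z_j)$ is exact. Then $a\ne0$, and we normalise $\|a\|_1=1$.

Flipping $x_1$ reverses the sign of $f$ and changes it by at most $2\gamma'$. So $|f|\le2\gamma'$ everywhere, and Bessel's inequality gives $\|\mathbb E[f(x)x]\|\le2\gamma'$. By Berry–Esseen,

$$\mathbb E[\mathrm{relu}(z_j)x_k]=\frac12\int_{-w_{jk}}^{w_{jk}}\Pr(z_j-w_{jk}x_k+t>0)\,dt=w_{jk}\big(\Phi(b_j)+O(\gamma')\big).$$

Hence $\|\sum_ja_j\Phi(b_j)w_j\|=O(\gamma')$. In the square of this norm, the cross terms total at most $\gamma'$ in modulus. So $\Phi(-1)^2\|a\|_2^2\le\gamma'+O(\gamma'^2)$.

Since $\Phi(-1)^{-2}<40$, we get $\|a\|_2^2\le\gamma$. The readout is spread, and (b) applies. ∎

### A.4 Proof of Corollary 1

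Scale the first layer to have entry variance $1/n$. On the switch, each initial row has $\Theta(n)$ independent centred sub-Gaussian entries, each of variance $1/n$ or $2/n$. By Bernstein's inequality and a union bound, these rows have length $\Theta(1)$, while their entries, biases and pairwise inner products are $O(\sqrt{\log n/n})$.

The allowed movement changes each restricted row and bias by $O(n^{-\varepsilon})$. So all normalised biases are at most 1, and the coherence is $O(n^{-\varepsilon}\sqrt{\log n})$. Take $\gamma$ to be a large constant multiple of $n^{-\varepsilon}\sqrt{\log n}$, and $D=\lceil2C_0n^{\varepsilon/20}\log N\rceil$. Then (2) holds for large $n$. With one hidden layer, Theorem 2(a) applies.

Otherwise, let $A_0$ be the initial second matrix. It has $o(m)$ rows. Sub-Gaussian concentration and a net on the unit sphere give $\|A_0^\top v\|_1\ge c\sqrt m\,\|A_0\|_{\rm op}\|v\|$ for all $v$, with high probability. A change of operator norm at most $\frac c2\|A_0\|_{\rm op}$ preserves half of this bound.

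Normalising the first layer rescales the columns by comparable factors. So every $\alpha$ in the row space has $\|\alpha\|_2^2=O(\|\alpha\|_1^2/m)$. The matrix is spread, and Theorem 2(b) applies. ∎

### A.5 Proof of Theorem 3

We couple SGD to independent neurons, as in mean-field analyses (Mei et al., 2018). We also use the odd symmetry of the data, as in Lyu et al. (2021). In this section the rows are not normalised.

*The expected step.* Put $v=(1,\dots,1)/\sqrt n$. Then $\mathbb E[y(x)x]=\omega v$, where $\omega=\mathbb E|v\cdot x|\in[2^{-1/2},1]$. Split $f$ into odd and even parts:

$$f(x)=\ell\cdot x+f_{\rm e}(x),\qquad \ell=\frac1{2m}\sum_ja_jw_j,\qquad f_{\rm e}(x)=\frac1{2m}\sum_ja_j|w_j\cdot x| .$$

Since $y$ is odd, the expected step of neuron $j$ is $\eta/2$ times

$$\Big((\omega v-\ell)\cdot w_j-\mathbb E\big[f_{\rm e}\,|w_j\cdot x|\big],\ \ a_j(\omega v-\ell)-a_j\,\mathbb E\big[f_{\rm e}\,\mathrm{sign}(w_j\cdot x)\,x\big]\Big). \tag{6}$$

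*A reference trajectory.* Start from $P_0=1$ and $Q_0=0$, and define

$$\omega_t=\tfrac12(1+\beta^2)P_tQ_t,\qquad r_t=\omega-\omega_t,$$

$$P_{t+1}=P_t+\tfrac\eta2r_tQ_t,\qquad Q_{t+1}=Q_t+\tfrac\eta2r_tP_t .$$

Each step multiplies $P_t^2-Q_t^2$ by $1-\eta^2r_t^2/4$. As long as $0\le\omega_t\le\omega$, this gives $1\le P_t\le\sqrt3$ and $0\le Q_t\le\sqrt2$. It follows that $\eta r_t/4\le\omega_{t+1}-\omega_t\le C\eta r_t$. By induction, $0\le r_t\le\omega e^{-\eta t/4}$ for all $t$. In particular $\omega_T\ge c$ and $Q_T\ge c$.

Let $a_j^0,w_j^0$ be the initial weights and $h_j=v\cdot w_j^0$. Define

$$\bar a_j(t)=P_ta_j^0+Q_th_j,\qquad \bar w_j(t)=w_j^0+\big(Q_ta_j^0+(P_t-1)h_j\big)v .$$

The step of this reference neuron is $\frac\eta2r_t\,(v\cdot\bar w_j,\ \bar a_jv)$. With high probability all $\|w_j^0\|\le2$, so all reference neurons have norm $O(1)$.

The reference neurons are i.i.d., and their law is invariant under negation. So $\bar a_j\,\mathrm{relu}(\bar w_j\cdot x)$ has mean $\omega_t\,v\cdot x$. Its sub-exponential norm is $O(\sqrt n)$. Bernstein's inequality and a union bound show that, with high probability, the reference network $\bar f_t$ satisfies

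$$\max_{x,\ t\le T}|\bar f_t(x)-\omega_t\,v\cdot x|\le Cn/\sqrt m . \tag{7}$$

*Coupling.* Let $\Delta_t$ be the largest Euclidean distance between a neuron and its reference. Stop the process if $\Delta_t>1$. Before that time,

$$\|f-\omega_t\,v\cdot x\|_{L^2}\le C(\Delta_t+n/\sqrt m).$$

Odd and even parts are orthogonal, so the same bound holds for $\|\ell-\omega_tv\|$ and $\|f_{\rm e}\|_{L^2}$. By (6), Cauchy–Schwarz and Bessel's inequality, each expected step differs from the reference step by at most $C\eta(\Delta_t+n/\sqrt m)$.

Each actual step has norm $O(\eta n)$. Apply Azuma's inequality to each coordinate of the stopped martingales. With high probability, the accumulated sampling noise of every neuron is $O(\eta n^2\sqrt T)$ at all times. Gronwall's inequality then gives

$$\Delta_t\le Ce^{C\eta T}\big(\eta n^2\sqrt T+\eta Tn/\sqrt m\big)\le n^{-3}$$

for all $t\le T$, if $C_H$ is large. So the process is never stopped.

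*(a)* By (7) and the coupling, $f(x)=\omega_T\,v\cdot x+O(n^{-5/2})$ for every $x$. Since $n$ is odd, $|v\cdot x|\ge n^{-1/2}$. So $f$ is exact.

*(b)* With high probability all $h_j$ are $o(1)$. Then $a_j$ and $v\cdot w_j$ both have the sign of $a_j^0$ and have size $\Theta(1)$. Each sign occurs at least $m/3$ times.

Let $W^\perp$ have rows $w_j^\perp=w_j-(v\cdot w_j)v$. The Gaussian operator norm bound and the coupling give $\|W^\perp\|_{\rm op}\le C(\beta+n^{-3})\sqrt m$. So for every $x$,

$$\sum_j|a_j|\,|w_j^\perp\cdot x|\le\|a\|_2\,\|W^\perp\|_{\rm op}\sqrt n\le Cm(\beta+n^{-3})\sqrt n .$$

Consider the cell that fixes only the label $+1$, so that $v\cdot x\ge n^{-1/2}$. For $a_j>0$, write $\frac{1+s_j}2z_j=z_j+\frac{1-s_j}2s_jz_j$. For $a_j<0$, we have $\frac{1+s_j}2z_j\le|w_j^\perp\cdot x|$ for either value of the gate. Hence

$$mF\ge\Big[\frac1{\sqrt n}\sum_{a_j>0}a_j\,(v\cdot w_j)-\|a\|_2\|W^\perp\|_{\rm op}\sqrt n\Big]+\sum_{a_j>0}a_j\,\frac{1-s_j}2\,s_jz_j .$$

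If $\beta\le c/n$ with $c$ small, the bracket is positive. So the last sum is negative at every bad pair, and it is a refutation of degree 1. The label $-1$ is symmetric.

*(c)* Use the switch whose first bit is $x_n$, and whose other bits set $x_1=-x_2$, $x_3=-x_4$, and so on. The restricted biases are zero. Row $j$ becomes

$$(w_{jn},\ w_{j1}-w_{j2},\ w_{j3}-w_{j4},\ \dots).$$

Multiples of $v$ cancel in the differences. So the differences equal their initial values, which are i.i.d. $N(0,2\beta^2)$, up to an error of norm $O(n^{-3})$. The first entry is $O(n^{-1/2}+\beta\sqrt{\log n})$.

With high probability, every restricted row therefore has length $(1+o(1))\beta\sqrt n$, and the coherence is

$$O\Big(\frac1{\beta n}+\sqrt{\frac{\log n}n}\Big)=O\big(n^{-\varepsilon}\sqrt{\log n}\big).$$

Choose $\gamma$ and $D$ as in Section A.4. Theorem 2(a) gives the claim. ∎
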